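# Model Checking LTL on MDPs in Time Polynomial in the Tableau and the Smallest Deterministic Automaton

Claude

*Autonomous unpublished manuscript*

**Abstract.** To check a Markov decision process $\mathcal M$ against an LTL formula $\varphi$, one usually translates $\varphi$ into a deterministic $\omega$-automaton, and much effort has gone into translations that produce few states. We give one algorithm that competes with all of them. It computes the maximal probability of $\varphi$ and an optimal scheduler in time polynomial in $|\mathcal M|$, $|\varphi|$, $2^t$ and $h$. Here $t$ is the number of temporal subformulae, and $h$ is the least number of states of a deterministic, or even history-deterministic, automaton for $\varphi$ with an arbitrary Muller condition. The algorithm is given neither the automaton nor $h$, and the size of the acceptance condition plays no role. Unless P = NP, no translation into deterministic automata runs within such a bound. For properties of bounded parity index, $h$ can be replaced by the size of the smallest good-for-MDP automaton.

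## 1 Introduction

Computing the maximal probability of an LTL formula in a Markov decision process (MDP) takes doubly exponential time in the worst case [CY95]. The first exponential is the size of the tableau of the formula, and it is paid in non-probabilistic model checking too. The second comes from determinization. For many formulae it is avoidable, since they have small deterministic automata. The difficulty is to find them.

Křetínský and Esparza [KE12] showed how much is at stake. On a conjunction of three fairness constraints, an optimized version of Safra's construction [Saf88] produces over a million states. Their direct translation of the (**F**,**G**)-fragment, with a generalized Rabin condition, produces 65, and with acceptance on transitions one state is enough. Such automata can be used directly in probabilistic model checking [CGK13]. The translation was later extended to all of LTL [EK14, EKS20] and to Emerson–Lei conditions [MS17]. Another strategy is to relax determinism, to history-deterministic [HP06, KMBK14], limit-deterministic [SEJK16] or good-for-MDP automata [HPS+20]. A third is to determinize lazily [HLS+15]. For Markov chains the second exponential can always be avoided [CY95, CSS03, BKK+23].

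The methods for MDPs are supported by worst-case bounds, by bounds for syntactic fragments, or by experiments. To our knowledge, none comes with a guarantee relative to the best automaton for the formula at hand. So we ask: *if a formula has a small deterministic automaton, with any acceptance condition, can it be model checked quickly?*

We show that it can. Let $\varphi$ have $t$ temporal subformulae, and let $h$ be the least number of states of a history-deterministic Muller automaton for $\varphi$. Our algorithm runs in time polynomial in the MDP, $|\varphi|$, $2^t$ and $h$ (Theorem 3). Thus, up to a polynomial and the cost of the tableau, it obtains every saving in states that any translation to deterministic automata can obtain. In particular, model checking is in EXPTIME for every class of formulae for which exponential-size deterministic automata merely exist.

The algorithm does not build a deterministic automaton for $\varphi$, and this is essential: unless P = NP, none can be built within such a bound (Theorem 16). For properties of bounded parity index, the same algorithm also competes with all good-for-MDP automata (Theorem 19). The main result does not extend to two-player games unless P = NP (Proposition 20).

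The algorithm takes an end component in which the formula almost surely fails and computes the maximal sub-behaviours in which it almost surely holds. It represents them by their Fischer covers, a tool from symbolic dynamics [Fis75, LM95], and recurses. Several ingredients are known. Passing to maximal subsets of opposite status is the idea of Zielonka trees [Zie98, CCFL24]. Our routines for Fischer covers are variants of those in [CF22] and of Brzozowski's minimization [Brz62]. Lemma 10 is in the spirit of the analysis of safe components in [AK22].

The closest work concerns canonical models for parity acceptance. Ehlers and Khalimov [EKh24] build the chains of co-Büchi automata of [ES22] from a formula, level by level, by products and subset constructions, in doubly exponential time. Casares, Löding and Walukiewicz [CLW26] compute canonical towers of deterministic transition systems from a given deterministic parity automaton. Parity automata, however, can be doubly exponential in $t$ when $h=1$ (Section 7). The two new steps here deal with arbitrary acceptance. First, all graphs in our recursion are quotients of subgraphs of the product of the MDP with one unknown optimal automaton, so their sizes do not multiply with the depth. Second, we distribute tableau states among the recursive calls, which keeps the number of calls polynomial.

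## 2 Linear Temporal Logic and Markov Decision Processes

Formulae over a finite set $Ap$ of propositions are given by
$$\varphi ::= \mathbf{tt}\mid x \mid \neg\varphi \mid \varphi\wedge\varphi \mid \mathbf X\varphi \mid \varphi\,\mathbf U\,\varphi \qquad (x\in Ap),$$
with the usual semantics and the abbreviations $\mathbf F$ and $\mathbf G$. Fix $\varphi$, and let $t$ be the number of its distinct $\mathbf X$- and $\mathbf U$-subformulae. Fix an alphabet $\Sigma\subseteq 2^{Ap}$, and let $L\subseteq\Sigma^\omega$ be the set of models of $\varphi$. The $i$th suffix of a word $w$ is $w_i$.

**The tableau.** Let $\mathbb T$ consist of $\varphi$, its $\mathbf U$-subformulae and the arguments of its $\mathbf X$-subformulae. The *type* $\mathrm{tp}(w)$ is the set of formulae of $\mathbb T$ that $w$ satisfies. By one-step unfolding, every subformula can be evaluated on $aw$ from $a$ and $\mathrm{tp}(w)$. Applied to an arbitrary $q\subseteq\mathbb T$, this evaluation defines a set $\mathrm{pre}(a,q)\subseteq\mathbb T$, and $\mathrm{tp}(aw)=\mathrm{pre}(a,\mathrm{tp}(w))$.

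The *tableau* has the edges $\mathrm{pre}(a,q)\xrightarrow{a}q$. Such an edge *fulfils* $\psi\mathbf U\psi'$ if the evaluation makes $\psi'$ true or $\psi\mathbf U\psi'$ false. An infinite path is *fair* if it fulfils each $\mathbf U$-subformula infinitely often. It is standard [VW94, BK08] that every word $w$ labels exactly one fair path, namely $\mathrm{tp}(w_0)\,\mathrm{tp}(w_1)\cdots$. Hence the set $Q$ of types of words in $\Sigma^\omega$ can be computed from the strongly connected components (SCCs) of the tableau. We have $|Q|\le 2^{t+1}$.

**Residuals.** For finite words put
$$R(\varepsilon)=\{q\in Q\mid \varphi\in q\},\qquad R(ua)=\{q\in Q\mid \mathrm{pre}(a,q)\in R(u)\}.$$
Then $uw\in L$ iff $\mathrm{tp}(w)\in R(u)$. Since every $q\in Q$ is the type of a word, $R(u)$ and the residual $u^{-1}L$ determine each other. The sets $R(u)$ form a deterministic transition system $\mathcal R$. It can be built in time polynomial in $|\varphi|$, $|\Sigma|$, $2^t$ and its own size.

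**Definition 1 (Automata).** A *Muller automaton* has finitely many states, an initial state, a complete transition relation $\Delta$ and a family $\mathit{Acc}\subseteq 2^\Delta$. A run is accepting if the set of transitions it takes infinitely often is in $\mathit{Acc}$. The automaton is *history-deterministic* if transitions can be chosen, depending only on the letters read so far, so that the run on every word of its language is accepting. We write $h$ for the least number of states of such an automaton for $L$.

Deterministic automata are history-deterministic. Büchi, parity, Rabin, Streett, generalized Rabin and Emerson–Lei conditions, on states or on transitions, are all Muller conditions. Restricting the alphabet does not increase $h$.

For the analysis only, fix a history-deterministic Muller automaton $\mathcal H$ for $L$ with $h$ states. Choosing its transitions is a game with an $\omega$-regular winning condition, so finite memory suffices [BL69]. This gives a complete deterministic transition system $\mathcal D$, with all states reachable, and a map $\eta$ from $\mathcal D$ to $\mathcal H$ that preserves the initial state and the transitions. A word is in $L$ iff the $\eta$-image of its run in $\mathcal D$ is accepting.

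If $u$ leads $\mathcal D$ to $d$, then $\mathcal H$ accepts exactly $u^{-1}L$ from $\eta(d)$. It accepts at least these words by following $\mathcal D$, and no others because $u$ can lead $\mathcal H$ to $\eta(d)$. Thus $\eta(d)$ determines $R(u)$, and $\mathcal R$ has at most $h$ states.

**Definition 2 (MDP).** An *MDP* $\mathcal M$ is a finite directed multigraph with an initial state and with edges labelled by letters. The edges leaving each state are partitioned into one or more *actions*, and each action carries a rational probability distribution of full support. A *scheduler* chooses actions, possibly at random, depending on the history.

We write $|\mathcal M|$ for the size of the encoding and $n$ for the number of states. When checking $\mathcal M$, we let $\Sigma$ be the set of letters occurring in it. Our main result is the following.

**Theorem 3.** *There is an algorithm that, given an MDP $\mathcal M$ and an LTL formula $\varphi$, computes the maximal probability of $\varphi$ in $\mathcal M$, and a randomized finite-memory scheduler attaining it, in time polynomial in $|\mathcal M|$, $|\varphi|$, $2^t$ and $h$.*

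## 3 Components and Their Refinements

### 3.1 Good and Bad Components

A *graph* is a finite directed multigraph in which each edge carries a letter and each vertex $v$ carries a state $R(v)$ of $\mathcal R$, consistently with the transitions of $\mathcal R$. Examples are $\mathcal R$ and $\mathcal D$. We write $|K|$ for the number of vertices of $K$. *Morphisms* map vertices to vertices and edges to edges, and preserve sources, targets and both labellings. A *component* is a strongly connected graph with at least one edge.

An infinite path from $v$ that spells $w$ is *winning* if $\mathrm{tp}(w)\in R(v)$. Deleting a finite prefix or applying a morphism does not change whether a path is winning.

A morphism is a *covering* if it maps the edges leaving each vertex bijectively onto the edges leaving its image. Paths lift uniquely along coverings. Given morphisms $K\to E$ and $K'\to E$, the graph $K\times_E K'$ consists of the pairs of vertices, and the pairs of edges, with equal images. We use two immediate facts throughout.

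- If $K'\to E$ is a covering, so is $K\times_EK'\to K$.
- If a non-empty graph covers a component $K$, then each of its bottom SCCs is a component that covers $K$, and does so surjectively.

An infinite path of a component $K$ is *generic* if it contains every finite path of $K$. It then contains each of them infinitely often. Generic paths start at every vertex.

**Lemma 4.** *(a) Under a covering $K'\to K$ of components, a path is generic iff its image is. (b) The generic paths of a component are either all winning or all not winning.*

*Proof.* (a) Every finite path of $K$ lifts, so images of generic paths are generic. Conversely, let $\gamma$ be a finite path of $K'$, and let $x_1,\dots,x_k$ be the preimages of a vertex $v$. Let $\delta_0$ be the empty path at $v$. To get $\delta_i$, lift $\delta_{i-1}$ from $x_i$, extend the lift so that it contains $\gamma$, and take the image. Every lift of $\delta_k$ contains $\gamma$. Hence so does every path with a generic image.

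(b) Let $B$ be a bottom SCC of $K\times_{\mathcal R}\mathcal D$. By (a), a generic path of $K$ lifts to a path of $B$ that takes every edge infinitely often. So it is winning iff the set of transitions of $\mathcal H$ underlying $B$ is in $\mathit{Acc}$. □

We call a component *good* if its generic paths are winning, and *bad* otherwise. If one component covers another, then both are good or both are bad.

### 3.2 Fischer Covers

A graph *over* $E$ is a graph $K$ with a morphism to $E$. Morphisms between graphs over $E$ are required to commute with these morphisms. The *name* of a path of $K$ is its image in $E$. Let $Y(K)$ be the set of names of non-empty finite paths. Let $\mathrm{Fut}(x)$ and $\mathrm{Past}(x)$ be the sets of names of those that start and end in $x$, respectively. The graph $K$ is *deterministic* over $E$ if edges with the same source have different names, and *co-deterministic* if edges with the same target do.

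**Lemma 5.** *Let $K,K'$ be components over $E$. If $\mathrm{Fut}(x)\subseteq\mathrm{Fut}(x')$ for some vertices $x$ of $K$ and $x'$ of $K'$, then $Y(K)\subseteq Y(K')$. The converse holds if $K'$ is deterministic. The same is true with $\mathrm{Past}$ and co-determinism.*

*Proof.* Every path of $K$ can be preceded by a path from $x$, which gives the first claim. Now let $K'$ be deterministic, and suppose there is no such pair. We build a path of $K$ and keep the set $B$ of endpoints of equally named paths of $K'$. Initially the path is empty and $B$ contains all vertices. If the path ends in $x$ and $x'\in B$, extend it by a path whose name is in $\mathrm{Fut}(x)\setminus\mathrm{Fut}(x')$. By determinism $|B|$ decreases. When $B$ is empty, we have a name in $Y(K)\setminus Y(K')$. The last claim is symmetric. □

For co-deterministic components, inclusion of pasts is decided by a search through pairs of vertices, which also finds a counterexample if there is one. So $Y(K)\subseteq Y(K')$ is decidable in polynomial time for them.

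**Definition 6 (Fischer cover).** A *Fischer cover* of a set $Y$ of names is a deterministic component $F$ over $E$ such that $Y(F)=Y$, distinct vertices have distinct futures, and some $z\in Y$ is *synchronizing*: all paths named $z$ end in the same vertex.

**Lemma 7.** *Given a co-deterministic component $C$ over $E$, a Fischer cover $F$ of $Y(C)$ can be computed in time polynomial in the sizes of the input and the output. If $C$ is good, so is $F$.*

*Proof.* First merge vertices with equal pasts, and parallel edges with equal names. Equally named edges into merged vertices have sources with equal pasts. So the result is a co-deterministic component with the same set of names. During the construction we call it $C$ again.

Let $\mathrm{Start}(y)$ be the set of vertices where a path named $y$ starts. Suppose it contains two vertices, and find a name $y'$ in the past of exactly one of them. Then $\mathrm{Start}(y'y)$ is non-empty, and by co-determinism it is smaller than $\mathrm{Start}(y)$. Starting from a single edge, we thus find in polynomial time a name $z$ with $\mathrm{Start}(z)=\{c_0\}$.

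For a set $B$ of vertices, let $B\cdot y$ be the set of endpoints of paths named $y$ that start in $B$. The vertices of $F$ are the non-empty sets reachable from $B_0=\{c_0\}\cdot z$, and the edges are $B\xrightarrow{e}B\cdot e$ for edges $e$ of $E$. Exploring $F$ takes the stated time.

Every set $B\cdot z$ is $B_0$ or empty, so $z$ is synchronizing. Since $C$ is strongly connected, $B_0$ is reachable from every vertex of $F$, and $Y(F)=Y(C)$. For a vertex $c$, let $y_c$ name a path from $c$ to $c_0$. By co-determinism $\mathrm{Start}(y_cz)=\{c\}$. So $c\in B$ iff $y_cz\in\mathrm{Fut}(B)$, and distinct vertices of $F$ have distinct futures.

Finally, let the original $C$ be good. By Lemma 5, some generic path $\pi$ of $C$ has the same name as a path $\pi'$ of $F$. Then $\pi'$ is winning. Any finite path $\gamma$ of $F$ extends to a path $\delta\gamma$ where the name of $\delta$ begins with $z$. The name of $\delta\gamma$ is in $Y(C)$, so it occurs in the name of $\pi'$. By synchronization and determinism, $\pi'$ contains $\gamma$. Hence $\pi'$ is generic and $F$ is good. □

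### 3.3 Refinements

For a component $E$, let $E\otimes Q$ be its product with the tableau. The vertices are the pairs $(v,q)$ with $q\in R(v)$, labelled by $R(v)$. Every edge $v\xrightarrow{a}v'$ of $E$ and every $q'\in R(v')$ give an edge from $(v,\mathrm{pre}(a,q'))$ to $(v',q')$. This graph is co-deterministic over $E$. An SCC of it is *fair* if it has an edge and its edges fulfil all $\mathbf U$-subformulae.

A winning path of $E$ that visits $v_0v_1\cdots$ and spells $w$ has the *annotation* $(v_0,\mathrm{tp}(w_0))(v_1,\mathrm{tp}(w_1))\cdots$. This is a path of $E\otimes Q$, and it eventually stays in a fair SCC.

**Lemma 8.** *(a) Every fair SCC is good. (b) Let $\pi$ be a generic path of a good component $K$ over $E$, and let $C$ be the fair SCC in which the annotation of its name ends. Then $Y(K)\subseteq Y(C)$. (c) $E$ is good iff $Y(C)=Y(E)$ for some fair SCC $C$.*

*Proof.* (a) A generic path from $(v,q)$ that spells $w$ is fair, so $\mathrm{tp}(w)=q\in R(v)$. (b) Every name in $Y(K)$ occurs infinitely often in the name of $\pi$. (c) One direction is (b) with $K=E$. For the other, a generic path of $C$ is winning by (a), and its name is generic in $E$. □

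**Definition 9 (Refinement).** Among the sets $Y(C)$, for fair SCCs $C$ of $E\otimes Q$, take those that are maximal under inclusion. For each of them take one Fischer cover, computed by Lemma 7. These are the *refinements* of $E$.

Every refinement $F$ is good. By Lemma 8(b), no good component $K$ over $E$ has $Y(K)\supsetneq Y(F)$. By Lemma 5, we can test whether $E$ is good, and select the maximal sets, in polynomial time. The selection happens *before* any subset construction. This matters, because we can bound the covers of the maximal sets only. The bound rests on the next lemma.

**Lemma 10 (Rigidity).** *Let $F$ be a refinement of $E$, let $K$ be a good component over $E$, and let $P$ be a component over $E$ with morphisms $\alpha:P\to F$ and $\beta:P\to K$. Suppose that $\alpha$ maps the edges leaving each vertex $x$ onto the edges leaving $\alpha(x)$. Then $\mathrm{Fut}(\alpha(x))=\mathrm{Fut}(\beta(x))$ for all $x$. In particular, $\beta(x)$ determines $\alpha(x)$.*

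*Proof.* Paths lift along $\alpha$, so $\mathrm{Fut}(\alpha(x))\subseteq\mathrm{Fut}(x)\subseteq\mathrm{Fut}(\beta(x))$. By Lemma 5 we get $Y(F)\subseteq Y(K)$, and by maximality $Y(F)=Y(K)$.

Let $z$ be synchronizing for $F$. Lift a path named $z$ to $P$, and extend it to a path that ends in $x$. Let $y$ be its name. All paths of $F$ named $y$ end in the same vertex, which must be $\alpha(x)$. If $y'\in\mathrm{Fut}(\beta(x))$, then $yy'\in Y(K)=Y(F)$, and so $y'\in\mathrm{Fut}(\alpha(x))$. □

## 4 The Algorithm

Let $\mathcal N$ be the reachable part of $\mathcal M\times\mathcal R$. It is both an MDP and a graph in the above sense. A deterministic component over $\mathcal N$ is *closed* if the edges leaving each vertex are mapped onto a union of actions. One may think of it as an end component equipped with memory. If $F$ is deterministic over $\mathcal N$, then the maximal closed components among its subgraphs are its *maximal end components* (MECs). They are vertex-disjoint, and the usual algorithm finds them in polynomial time [BK08].

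A *task* is a pair $(E,W)$, where $E$ is a closed component over $\mathcal N$ and $W$ is a non-empty set of vertices of $E\otimes Q$. Informally, the task is responsible for the winning paths whose annotations visit $W$ infinitely often. For every MEC $E$ of $\mathcal N$ with $E\otimes Q$ non-empty, there is an initial task in which $W$ contains all vertices of $E\otimes Q$. A task $(E,W)$ is processed as follows.

1. If $E$ is good, *record* $E$ and return.
2. Compute the refinements of $E$. Assign each fair SCC $C$ of $E\otimes Q$ to exactly one refinement $F$ with $Y(C)\subseteq Y(F)$. Let $W_F$ consist of the vertices of $W$ that lie in SCCs assigned to $F$.
3. For each refinement $F$ and each MEC $E'$ of $F$, put
$$W'=\{(f,q)\mid f\text{ is a vertex of }E'\text{ with image }v\text{ in }E,\ (v,q)\in W_F\}.$$
If $W'\neq\emptyset$, process the *child* task $(E',W')$.

Let $T$ be the set of states of $\mathcal N$ in the images of the recorded components. The algorithm returns the maximal probability of reaching $T$ in $\mathcal N$, which it computes by linear programming.

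*Example 11.* Let $\varphi=\mathbf{GF}a\wedge\mathbf{FG}(a\to\mathbf X\neg a)$, and let $\mathcal M$ have one state with two loops, labelled $\{a\}$ and $\emptyset$. There is one residual, so $\mathcal N=\mathcal M$, and this component is bad. Its only refinement $F$ has two vertices and forbids two consecutive letters $\{a\}$. If the loops are separate actions, then $F$ is closed and is recorded, and the value is 1. If they are outcomes of the same action, then $F$ has no MEC and the value is 0.

### 4.1 Correctness

Termination is proved in Section 5, independently of the next theorem.

**Theorem 12.** *The maximal probability of $\varphi$ in $\mathcal M$ equals the maximal probability of reaching $T$ in $\mathcal N$. An optimal scheduler can be computed in polynomial time from $\mathcal N$ and the recorded components.*

The main point is that discarding tasks with $W'=\emptyset$ loses nothing.

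**Proposition 13 (Completeness).** *The image in $\mathcal N$ of every good closed component $X$ lies in $T$.*

*Proof.* Say that a task $(E,W)$ *traps* $X$ if there are

- a component $X'$ that covers $X$,
- a morphism $X'\to E$ over $\mathcal N$, and
- a generic path $\pi$ of $X'$ such that the annotation of its name in $E$ visits $W$ infinitely often.

Such an $X'$ is good and closed, and it has the same image in $\mathcal N$ as $X$. That image is a closed component, so it lies in a MEC of $\mathcal N$. Hence an initial task traps $X$.

Suppose that $(E,W)$ traps $X$ and $E$ is bad. The annotation ends in a fair SCC $C$, which is assigned to some $F$. So it visits $W_F$ infinitely often. By Lemma 8(b), $Y(X')\subseteq Y(C)\subseteq Y(F)$, and Lemma 5 gives vertices $x,f$ with $\mathrm{Fut}(x)\subseteq\mathrm{Fut}(f)$. As $F$ is deterministic, this inclusion holds for all pairs reachable from $(x,f)$ in $X'\times_EF$. The reachable part therefore covers $X'$. Let $X''$ be one of its bottom SCCs.

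The component $X''$ covers $X$ and is closed, so its image in $F$ lies in a MEC $E'$. Lift $\pi$ to $X''$. The lift is generic by Lemma 4. The annotation of its name in $E'$ projects onto the previous annotation, so it visits $W'$ infinitely often. Thus $(E',W')$ is a child task that traps $X$.

Since the recursion is finite, $X$ is eventually trapped by a task whose component is recorded. □

Let $Z$ be the reachable part of $\mathcal M\times\mathcal D$. It covers $\mathcal N$ surjectively. For a subgraph $S$ of $Z$, let $\Delta(S)$ be the set of transitions of $\mathcal H$ underlying its edges. By the choice of $\mathcal D$:

$(*)$ A path of $Z$ that takes exactly the edges of $S$ infinitely often is winning iff $\Delta(S)\in\mathit{Acc}$. In particular, a component $S\subseteq Z$ is good iff $\Delta(S)\in\mathit{Acc}$.

*Proof of Theorem 12.* A scheduler of $\mathcal M$ is also a scheduler of $Z$ and of $\mathcal N$. Almost surely, the edges of $Z$ taken infinitely often form a closed component $X$ [BK08]. If the generated word is in $L$, then $X$ is good by $(*)$, and the path visits $T$ by Proposition 13. So the probability of $\varphi$ is at most that of reaching $T$.

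Conversely, follow an optimal memoryless scheduler for reaching $T$ in $\mathcal N$. On reaching $s\in T$, pick a recorded component $E$ and a vertex over $s$. From then on, track the path in $E$ and choose uniformly among the actions present at the current vertex. This is possible because $E$ is closed. It turns $E$ into an irreducible finite Markov chain in which every edge has positive probability. The path is almost surely generic, hence winning, and then the whole word satisfies $\varphi$. □

## 5 Complexity

We now locate every graph built by the algorithm inside the unknown product $\mathcal M\times\mathcal H$. For a vertex $x$ or a subgraph $S$ of $Z$, let $\bar x$ and $\bar S$ be the images in $\mathcal M\times\mathcal H$ under $\eta$. Since $\eta(d)$ determines the residual, $\bar Z$ is a graph, and the covering $Z\to\mathcal N$ factors through it. We have $|\bar Z|\le nh$. Moreover:

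$(**)$ If a component $S\subseteq Z$ is good, so is $\bar S$.

Indeed, by $(*)$ a generic path of $\bar S$ is an accepting run of $\mathcal H$ from some state $\eta(d)$. From that state, $\mathcal H$ accepts only words of the corresponding residual.

Let $E$ be a graph over $\mathcal N$. A *model* of $E$ is a subgraph $S\subseteq Z$ with a morphism $\theta:\bar S\to E$ over $\mathcal N$ such that the composite $S\to\bar S\to E$ is a surjective covering. For example, $Z$ is a model of $\mathcal N$. A graph that has a model has at most $nh$ vertices.

**Lemma 14.** *Let $(S,\theta)$ be a model of $E$. Let $F$ be a component contained in $E$ or, if $E$ is a component, a refinement of $E$. Then $F$ has a model $(S',\theta')$ such that $S'\subseteq S$ is a component and $\theta'$ followed by $F\to E$ is the restriction of $\theta$.*

*Proof.* If $F$ is contained in $E$, take a bottom SCC of its preimage in $S$, and restrict $\theta$.

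Let $F$ be a refinement. Let $P$ be a bottom SCC of $F\times_ES$, and let $S'$ be its image in $S$. As $P$ covers $F$, it is good. A generic path of $P$ projects to a winning path that takes exactly the edges of $S'$ infinitely often. So $S'$ is good by $(*)$, and $\bar{S'}$ is good by $(**)$.

View $\bar{S'}$ as a component over $E$ through $\theta$, and apply Lemma 10 to $P\to F$ and $P\to\bar{S'}$. It shows that for vertices $(f,x)$ of $P$, the vertex $f$ depends only on $\bar x$. Put $\theta'(\bar x)=f$.

Every edge of $\bar{S'}$ leaving $\bar x$ is the image of an edge of $P$. The $F$-part of that edge is the unique edge leaving $\theta'(\bar x)$ with the same name. This extends $\theta'$ to a morphism $\bar{S'}\to F$ over $E$. The composite $S'\to F$ is injective on the edges leaving each vertex because $S\to E$ is. It is surjective on them because $P\to F$ is. So it is a covering of components, and hence surjective. □

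**Proposition 15.** *All components of tasks and all refinements have at most $nh$ vertices. The depth of the recursion is at most $|\Sigma|h^2$, and there are at most $nh|Q|$ tasks at each depth.*

*Proof.* Starting from the model $Z$ of $\mathcal N$, use Lemma 14 to choose models from the top down: one for each initial task, one for each refinement, and one for each child task, inside the model of its refinement. Write $(S_E,\theta_E)$ for the model of $E$. This proves the first claim.

If $(E',W')$ is a child of $(E,W)$ through $F$, then $S_{E'}\subseteq S_F\subseteq S_E$. Here $S_F$ is good and $S_E$ is bad. By $(*)$ we get $\Delta(S_{E'})\subseteq\Delta(S_F)\subsetneq\Delta(S_E)$. Since $\mathcal H$ has at most $|\Sigma|h^2$ transitions, this bounds the depth.

To count the tasks, associate with $(E,W)$ the set
$$\widehat W=\{(\bar x,q)\mid x\text{ is a vertex of }S_E,\ (\theta_E(\bar x),q)\in W\}.$$
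It is non-empty because $\theta_E$ is surjective. Let $(E',W')$ be a child through $F$, and let $(\bar x,q)\in\widehat{W'}$. The compatibility in Lemma 14 gives
$$(\theta_E(\bar x),q)\in W_F\qquad\text{and}\qquad\theta_F(\bar x)\in E'.$$
The first relation shows that $\widehat{W'}\subseteq\widehat W$. It also shows that children through different refinements have disjoint sets, since the sets $W_F$ are disjoint. The second shows the same for different MECs of one refinement. The sets of the initial tasks are disjoint because the MECs of $\mathcal N$ are.

By induction, the tasks at any one depth have pairwise disjoint non-empty sets $\widehat W$. These lie in a set with $|\bar Z|\cdot|Q|\le nh|Q|$ elements. □

*Proof of Theorem 3.* Since $\mathcal R$ has at most $h$ states, we can build $Q$, $\mathcal R$ and $\mathcal N$ within the bound. By Proposition 15, there are at most $(|\Sigma|h^2+1)\,nh\,2^{t+1}$ tasks. The components of tasks and their refinements have at most $nh$ vertices each. They are deterministic over $\mathcal N$, so their out-degrees are bounded by that of $\mathcal M$. By Lemmas 5, 7 and 8(c), each task takes polynomial time. Theorem 12 gives the value and the scheduler. □

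Minimal probabilities are obtained by applying the algorithm to $\neg\varphi$. The smallest *deterministic* Muller automata for $\varphi$ and $\neg\varphi$ have the same size, so this size can replace $h$ in both computations.

## 6 Hardness of Building a Deterministic Automaton

One might hope to prove Theorem 3 by computing a nearly minimal deterministic automaton. NP-hardness of exact minimization [Sch10] does not exclude this, since any polynomial loss would be acceptable. The next theorem does exclude it. In this section $\Sigma=2^{Ap}$.

**Theorem 16.** *Unless P = NP, no algorithm translates LTL formulae into equivalent deterministic Muller automata in time polynomial in $|\varphi|$, $2^{|Ap|}$, $2^t$ and the size $m$ of the smallest such automaton. This holds even if only the transition table has to be output, the formula has a deterministic co-Büchi automaton, and $m$ is the size of the smallest one.*

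We amplify the hardness of graph colouring by a product, as is done for DFAs in [CLN14]. Let $\Gamma$ be a simple undirected graph on a set $V$ of $N\ge2$ vertices, with chromatic number $\chi$ and fractional chromatic number $\chi_f$. We use three known facts.

- By linear programming duality, there is a probability distribution $\nu$ on $V$ that gives every independent set mass at most $1/\chi_f$.
- We have $\chi\le(1+\ln N)\chi_f$ [Lov75].
- For every $\epsilon>0$, approximating $\chi$ within a factor $N^{1-\epsilon}$ is NP-hard [Zuc07].

Let $r\ge1$ and $k=2^r$. Identify the *slots* $0,\dots,k-1$ with the elements of $\{0,1\}^r$. For $v,u\in V^r$ and a slot $j$, write $v\bowtie_ju$ if $v_a=u_a$ whenever $j_a=0$, and $v_a$ is adjacent to $u_a$ whenever $j_a=1$. For given $v$ and $u$, this holds for at most one $j$. A *block* is a word
$$\mathsf{data}(0,v^0)\cdots\mathsf{data}(k-1,v^{k-1})\ \mathsf{ask}(i,u)$$
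where $i$ is a slot and $v^0,\dots,v^{k-1},u\in V^r$. It *asks* for slot $i$, and it has the *answer* $j$ if $v^i\bowtie_ju$. Let $L_\Gamma$ consist of the infinite sequences of blocks in which all but finitely many blocks have as their answer the slot that the next block asks for.

Below, the constants in $O(r)$ are absolute.

**Lemma 17.** *In time $N^{O(r)}$ one can construct a formula for $L_\Gamma$ with $|\varphi|,2^{|Ap|},2^t\le N^{O(r)}$. The language has a deterministic co-Büchi automaton with at most $N^{O(r)}\chi^{rk}$ states.*

*Proof.* Encode letters by $1+r+r\lceil\log_2N\rceil$ propositions, one of which, $c$, marks the $\mathsf{ask}$ letters. Put $\mathbf N\psi=\neg c\,\mathbf U\,(c\wedge\psi)$. At a $\mathsf{data}$ letter, the formulae $\mathbf Nx$ and $\mathbf{NXN}x$, for $x\in Ap$, describe the $\mathsf{ask}$ letters of the current and the next block. So $L_\Gamma$ is defined by a formula $\beta_0\wedge\mathbf G\beta_1\wedge\mathbf{FG}\beta_2$. Here $\beta_0$ and $\beta_1$ are Boolean combinations of the $x$ and $\mathbf Xx$, and they enforce the block format. The formula $\beta_2$ is a Boolean combination of the $x$, $\mathbf Nx$ and $\mathbf{NXN}x$, and it checks the answer at the $\mathsf{data}$ letter that is asked for. We have $t\le4|Ap|+3$, and writing the $\beta_i$ as truth tables gives the bounds.

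Fix a proper colouring of $\Gamma$ with $\chi$ colours. The automaton checks the format and keeps a predicted slot $i^*$. Within a block it stores $v^{i^*}$ and the colours of all $rk$ vertices in the data. On $\mathsf{ask}(i,u)$ it defines $j$ by setting $j_a=0$ iff $v^i_a$ and $u_a$ have the same colour. The transition is rejecting unless $i=i^*$ and $v^{i^*}\bowtie_ju$. In either case $j$ is the next prediction.

If a block has an answer, then this answer is $j$, because the colouring is proper. So words of $L_\Gamma$ cause only finitely many rejecting transitions. Conversely, once there are no more rejecting transitions, every block has an answer and the next block asks for it. There are at most $(k+1)kN^r\chi^{rk}+1$ states. □

**Lemma 18.** *Every deterministic Muller automaton for $L_\Gamma$ has at least $(\chi_f/r)^{k-1}$ states.*

*Proof.* Masses refer to powers of $\nu$. We first claim that if $B\subseteq V^r$ has mass greater than $r/\chi_f$, then there is a $u$ such that for every slot $j$ some $v\in B$ satisfies $v\bowtie_ju$.

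Put $B_0=B$. Let $B_a$ consist of the tuples of $B_{a-1}$ that stay in $B_{a-1}$ when their $a$th entry is replaced by a suitable neighbour. On each line in direction $a$, the removed tuples form an independent set. So each step loses mass at most $1/\chi_f$, and there is some $u\in B_r$. Given $j$, start from $u$ and go through $a=r,\dots,1$. If $j_a=1$, replace the $a$th entry by a neighbour so as to land in $B_{a-1}$. Otherwise keep the tuple. The result is the required $v$, which proves the claim.

Now suppose that an automaton has fewer than $(\chi_f/r)^{k-1}$ states. For each state $p$, there is a set $B(p)\subseteq(V^r)^k$ of data sequences, of mass greater than $(r/\chi_f)^{k-1}$, that all lead from $p$ to the same state. This set lies in the product of its $k$ projections. So two distinct slots $i(p,0)$ and $i(p,1)$ have projections of mass greater than $r/\chi_f$. Let $u(p,0)$ and $u(p,1)$ be the tuples that the claim gives for them.

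Define a directed graph on the pairs $(p,b)$ with $b\in\{0,1\}$. Let $p'$ be the state reached from $p$ by a sequence in $B(p)$ followed by $\mathsf{ask}(i(p,b),u(p,b))$. For each $b'\in\{0,1\}$, add an edge from $(p,b)$ to $(p',b')$. Label it by a block of this form whose answer is $i(p',b')$. Every infinite walk spells a word of $L_\Gamma$.

Let $x$ be spelled by a walk from $(p_0,0)$, with $p_0$ initial, into a bottom SCC. Let $y$ be spelled by a closed walk from there through all edges of this SCC. Obtain $y'$ from $y$ by replacing the first block with the block of the other edge leaving the same node. The two blocks lead the automaton between the same states, and both edges occur in the closed walk. So the runs on $xy^\omega$ and $x(yy')^\omega$ take the same transitions infinitely often.

The first word is in $L_\Gamma$. The second is not, since in each $y'$ one answer has changed and no $\mathsf{ask}$ letter has. This is a contradiction. □

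*Proof of Theorem 16.* Suppose that a translation runs in time $(|\varphi|\,2^{|Ap|}\,2^t\,m)^b$ with $b\ge1$. By Lemma 17, on the formula for $L_\Gamma$ it takes time at most $N^{Cbr}\chi^{brk}$, for an absolute constant $C$. Fix $r$ with $Cbr/(2^r-1)\le1/4$. The running time is then polynomial in $N$. If the output has $m'$ states, then Lemma 18 and $k/(k-1)\le2$ give
$$\chi_f/r\ \le\ (m')^{1/(k-1)}\ \le\ N^{1/4}\chi^{2br}.$$
So $e=r(1+\ln N)(m')^{1/(k-1)}$ satisfies $\chi\le e\le N^{1/2}\chi^{2br}$ for large $N$. Put $\epsilon=1/(4br)$. If $\chi\ge N^\epsilon$, then $N/\chi\le N^{1-\epsilon}$. Otherwise $e/\chi\le N^{1/2+\epsilon(2br-1)}=N^{1-\epsilon}$. Hence $\min(N,e)$ approximates $\chi$ within $N^{1-\epsilon}$, and P = NP. □

## 7 Discussion on Extensions

**Good-for-MDP automata.** A Muller automaton for $L$ is *good for MDPs* [HPS+20] if, in every MDP, a scheduler that also chooses the automaton's transitions on the fly can make the run accepting with the maximal probability of $L$. This includes the limit-deterministic automata of [SEJK16]. The unchanged algorithm competes with these automata too, with an exponent that depends on the parity index.

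**Theorem 19.** *Suppose that $L$ has a good-for-MDP Muller automaton $\mathcal G$ with $g$ states, and a deterministic parity automaton, of any size, with $c$ priorities. Then the algorithm runs in time polynomial in $|\mathcal M|$, $|\varphi|$ and $(2^{t+1}g)^c$.*

*Proof.* We first show $|\mathcal R|\le g$. Suppose that no state of $\mathcal G$ reachable by $u$ accepts all of $u^{-1}L$. For each such state, pick an ultimately periodic word of $u^{-1}L$ that it rejects. Consider the Markov chain that spells $u$ and then one of these words, chosen uniformly. It satisfies $\varphi$ surely, but $\mathcal G$ accepts with probability at most $1-1/g$. This is impossible, so every residual is the language of a state.

Next, let $F$ be a refinement of $E$, obtained from the fair SCC $C$. We show $|F|\le g|C|$. Pick a vertex $f_0$ and a word $u$ with $R(u)=R(f_0)$. The chain that spells $u$ and then walks at random in $F$ from $f_0$ satisfies $\varphi$ almost surely. So its product with $\mathcal G$ has a reachable accepting end component. This gives a component $P$ on pairs $(f,p)$ with three properties:

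- the edges leaving $(f,p)$ map onto the edges leaving $f$;
- the transitions of $\mathcal G$ used in $P$ form an accepting set;
- $p$ is reachable in $\mathcal G$ by a word $u'$ with $R(u')=R(f)$.

By the last two, the image $K$ of $P$ in $E\times\mathcal G$ is good. By Lemma 10, $f$ is determined by $p$ and the image of $f$ in $E$. Every $f$ occurs in $P$, and $F$ and $C$ have the same image in $E$. Hence $|F|\le g|C|$.

Different refinements come from disjoint SCCs, so together they have at most $g|Q||E|$ vertices. The components of the tasks at depth $j$ therefore have at most $ng(g|Q|)^j$ vertices in total.

Finally, Lemma 14 does not use the minimality of $\mathcal H$, so we may apply it with the parity automaton as both $\mathcal H$ and $\mathcal D$. Along a branch $E_0,F_1,E_1,\dots,F_j$ of the recursion, the models are nested and alternately bad and good. Their least priorities strictly increase, so $2j\le c$. □

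**Games.** Deterministic automata are also used for synthesis, but there the analogue of Theorem 3 fails unless P = NP. Let a letter consist of an *index*, written in binary by $x_1,\dots,x_\ell$, and a *sign* $s$. Put
$$\beta_j=\mathbf{GF}\Big(x_j\wedge\bigwedge_{i<j}(x_i\leftrightarrow\beta_i)\Big),\qquad \tau=\bigwedge_{i\le\ell}(x_i\leftrightarrow\beta_i),$$
$$\psi_\ell=\neg\big(\mathbf{GF}(\tau\wedge s)\wedge\mathbf{GF}(\tau\wedge\neg s)\big).$$
The truth values of $\beta_1,\dots,\beta_\ell$ are the bits of the largest index seen infinitely often. So $\psi_\ell$ says that this index is seen infinitely often with only one sign. The formula is in the (**F**,**G**)-fragment. It has length $2^{O(\ell)}$, $t=O(\ell)$ and $h=1$.

Its Zielonka tree branches in two once for each index, and so has $2^{2^\ell}$ leaves. A history-deterministic parity automaton needs at least as many states as this tree has leaves [CCFL24]. Theorem 3 nevertheless checks $\psi_\ell$ on MDPs in time polynomial in $|\mathcal M|$ and $2^\ell$.

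**Proposition 20.** *Unless P = NP, two-player games on finite graphs with LTL objectives cannot be solved in time polynomial in the game, $|\varphi|$, $2^t$ and $h$.*

*Proof.* We adapt the reduction for Rabin games [EJ88]. Take a CNF formula with variables $1,\dots,d$, and let $\ell=\lceil\log_2(d+1)\rceil$. In each round the opponent picks a clause, producing a fixed letter of index 0. The controller then picks a literal of the clause, producing its variable and sign. The objective is $\psi_\ell$.

If the CNF is satisfiable, the controller wins by picking true literals. Conversely, $\psi_\ell$ is a Rabin condition on letters: some letter occurs infinitely often, while its opposite and all letters of larger index occur finitely often. So a winning controller has a positional winning strategy [Kla94], which picks one literal per clause. If two of these literals were complementary, the opponent would win by alternating between their clauses. Hence the CNF is satisfiable. □

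## 8 Conclusions

We have shown that, for LTL model checking of MDPs, it is enough that a small deterministic automaton exists. Up to a polynomial and the cost of the tableau, one algorithm matches the best deterministic or history-deterministic automaton under every Muller condition. It does so although, unless P = NP, no translation can deliver a deterministic automaton within such a bound.

Two questions remain open. We do not know whether the dependence on the parity index in Theorem 19 can be removed. Also, we have neither optimized the polynomial nor implemented the algorithm, so its performance on practical formulae has yet to be measured.
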